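# On ADMM for Deep Sigmoid Nets: Provable Saturation-Avoidance and Near-Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) has been proposed for training deep sigmoid nets because it appears to avoid the vanishing gradients caused by saturation. We prove this for an ADMM whose penalties grow geometrically and whose activation updates are slightly perturbed. Consider $n$ samples, a net of depth $N$ and width $3n$, weight decay $\lambda$, and any initial weights whose first-layer features are linearly independent. After a number of iterations nearly linear in $N$, the training objective is at most $\lambda$ times a polynomial factor. The slope of the sigmoid enters the bounds with a fixed exponent, rather than once per layer. The conditioning of the data enters only through a root of order $N$. In contrast, from random orthogonal hidden weights and a zero output layer, gradient descent never does noticeably better than a constant predictor, even for exponentially small $\lambda$. For small initial weights, the same is true of every descent method with bounded steps. We also prove a perturbation-free guarantee for the method of multipliers with an arbitrary local solver, and we extend the ADMM guarantee to recurrent nets.

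## 1. Introduction

Sigmoid activations are attractive for approximation. Squares, products and radial functions can be realized by sigmoid nets whose depth does not depend on the accuracy (Chui et al., 2019). They are much less attractive for optimization. The slope of the sigmoid is at most $1/4$, so at the usual initializations every layer shrinks both the forward signal and the backward gradient (Bengio et al., 1994; Glorot and Bengio, 2010).

One response is to give up the chain rule. *Lifted* methods treat the hidden activations as variables and impose the layer equations as constraints (Carreira-Perpiñán and Wang, 2014; Taylor et al., 2016). Zeng, Lin, Yao and Zhou (2021) designed an ADMM of this kind for deep sigmoid nets. They observed that it avoids saturation, and they suggested that for small weight decay its output is close to an empirical risk minimizer. Their theorem gives convergence to a KKT point when the weight decay grows exponentially with the depth. In their normalization all weight matrices then stay in the unit Frobenius ball, so a deep limiting net is almost constant (Lemma 1 below). Thus both saturation-avoidance and near-optimality were left unproved.

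There is a real obstacle. With weight decay, the almost constant nets form a basin surrounded by a barrier, and no local descent method for the training objective can leave it. We show that a lifted method can. Our contributions are as follows.

- **Methodology.** We keep the splitting, update order and local linear approximation of Zeng et al. (2021). We let the penalties grow geometrically in time, shorten the dual step, and perturb the activation updates. The perturbations may be deterministic or Gaussian.
- **Theory.** The resulting ADMM reaches a near-global minimum in a number of iterations nearly linear in the depth (Theorem 4). It succeeds on arbitrary distinct inputs, from initial points where gradient descent is trapped forever (Theorem 2 and Corollary 5). To our knowledge, no published result gives such a guarantee for a lifted method on sigmoid nets.
- **Scope.** With a local solver in place of a single sweep, no perturbation is needed and width $n+1$ suffices (Theorem 6). The ADMM guarantee also holds for recurrent nets, with polynomial dependence on the time lag (Theorem 7).

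Section 2 describes the barrier. Section 3 gives the algorithm and the main theorems. Section 4 discusses related work, the idea of the proof and its limits. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and operator norms, and $\odot$ for the entrywise product. For a matrix $A$ with $n$ columns, $s_n(A)$ is its $n$-th singular value, and $A^\dagger=(A^TA)^{-1}A^T$ when $s_n(A)>0$. For $\mathcal W=\{W_i\}$ we put $\|\mathcal W\|^2=\sum_i\|W_i\|^2$. The symbol $\tilde O$ hides logarithmic factors.

## 2. Deep Sigmoid Nets under Descent Methods

Let $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{d_N\times n}$ hold the samples, and let $\sigma(t)=1/(1+e^{-t})$. Throughout, $N\ge4$, $0<\lambda\le1$, and all hidden layers have width $d$. Following Zeng et al. (2021), we use no separate thresholds and consider

$$
F(\mathcal W)=\ell(\mathcal W)+\frac\lambda2\|\mathcal W\|^2,\qquad \ell=\frac12\|\Phi-Y\|^2,\qquad \Phi=W_N\sigma(W_{N-1}\cdots\sigma(W_1X)).\tag{1}
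$$

Let $J=I-\mathbf 1\mathbf 1^T/n$, so that $\|\Phi J\|$ measures how far the net is from being constant on the data.

**Lemma 1.** *For all matrices $W,V$, we have $\|\sigma(WV)J\|\le\frac14\|W\|_2\|VJ\|$. If $Y\mathbf 1=0$, then $\ell\ge\frac12\|Y\|^2-\|Y\|\|\Phi J\|$.*

For centered labels, $\frac12\|Y\|^2$ is the loss of the best constant predictor. The next theorem shows that descent methods stay at this level.

**Theorem 2.** *Let $Y\mathbf 1=0$ and $W_N^0=0$.*

*(a) Suppose that $\|\mathcal W^0\|^2\le N$ and $\theta:=4(3/4)^N\|X\|\|Y\|\le\lambda N$. Every sequence with $F(\mathcal W^k)\le F(\mathcal W^0)$ and $\|\mathcal W^{k+1}-\mathcal W^k\|\le\sqrt N$ satisfies $\ell(\mathcal W^k)\ge\frac12\|Y\|^2-\theta$ for all $k$.*

*(b) Let $A=\max\{1,\|W_1^0\|_2,\|X\|,\|Y\|,\sqrt{nd}\}$. Suppose that $\|W_i^0\|_2\le3$ for $2\le i<N$ and that $\lambda^2\ge2A^5(3/4)^N$. Gradient descent on $F$ with step sizes at most $1/(\lambda+nd)$ satisfies*

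$$\ell(\mathcal W^k)\ge\tfrac12\|Y\|^2-A^3(3/4)^N\quad\text{for all }k.$$

*This also holds when $W_2,\dots,W_{N-1}$ are one shared matrix.*

The proof of (a) also gives $\min F\ge\min\{\frac92\lambda N,\frac12\|Y\|^2-\theta\}$ for centered labels. For deep nets and small $\lambda$, an objective value of $\lambda$ times a polynomial is therefore within a polynomial factor of the global minimum.

## 3. ADMM for Deep Sigmoid Nets

### 3.1 Update order and local linear approximation

Put $V_0=X$, let $\sigma_i=\sigma$ for $i<N$, and let $\sigma_N$ be the identity. Each constraint $V_i=\sigma_i(W_iV_{i-1})$ has a multiplier $\Lambda_i$ and a penalty $\beta_i$. The following quantities are always evaluated at the current variables:

$$Z_i=W_iV_{i-1},\quad R_i=\sigma_i(Z_i)-V_i,\quad U_i=\Lambda_i/\beta_i,\quad P_i=R_i+U_i,\quad G_i=P_i\odot\sigma_i'(Z_i).$$

Define

$$
\Psi=\frac12\|V_N-Y\|^2+\frac\lambda2\|\mathcal W\|^2+\sum_{i=1}^N\frac{\beta_i}2\|P_i\|^2+\sum_{i=1}^{N-1}\frac{\alpha_i}2\|V_i-V_i^0\|^2.\tag{2}
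$$

In the *plain mode* all $\alpha_i$ vanish. Then $\Psi$ is the augmented Lagrangian of Zeng et al. (2021), up to a term independent of the primal variables. In the *proximal mode* the $\alpha_i$ are positive.

When a block update changes $Z_i$ to $Z'$, the local linear approximation replaces the new value of $\frac12\|P_i\|^2$ by

$$
\tfrac12\|P_i\|^2+\langle G_i,Z'-Z_i\rangle+\tfrac12\|Z'-Z_i\|^2
=\tfrac12\big(\|P_i\|^2-\|G_i\|^2\big)+\tfrac12\|Z'-Z_i+G_i\|^2.\tag{3}
$$

The *sub-problem* of a block is $\Psi$ with this replacement. It is a convex quadratic and a sum of nonnegative terms. The minimizer for $W_i$ is

$$
\bar W_i=\beta_i(Z_i-G_i)V_{i-1}^T(\lambda I+\beta_iV_{i-1}V_{i-1}^T)^{-1},\tag{4}
$$

which has rank at most $n$. For $j<N$, put $H_j=(\alpha_j+\beta_j)I+\beta_{j+1}W_{j+1}^TW_{j+1}$. The minimizer for $V_j$ is

$$
\bar V_j=H_j^{-1}\big[\alpha_jV_j^0+\beta_j(\sigma(Z_j)+U_j)+\beta_{j+1}W_{j+1}^T(Z_{j+1}-G_{j+1})\big].\tag{5}
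$$

Finally, $\bar V_N=(Y+\beta_N(Z_N+U_N))/(1+\beta_N)$.

### 3.2 Perturbations and growing penalties

For $2\le j<N$, our parameters will satisfy $\beta_j=\rho\beta_{j+1}$ and $\alpha_j\le\beta_j$. Fix $\delta\in(0,1]$, and let $\Pi_j$ be the orthogonal projector onto $\ker W_{j+1}$. We call $V_j$ *admissible* if

$$
\tfrac12\|H_j^{1/2}(V_j-\bar V_j)\|^2\le16\delta^2\lambda\rho n
\qquad\text{and}\qquad
s_n(\Pi_jV_j)\ge\varsigma_j:=\delta\sqrt{\lambda/\beta_{j+1}}.\tag{6}
$$

The first condition says that $V_j$ solves its sub-problem up to a small tolerance. The second says that it is in general position.

**Lemma 3.** *(a) If $d\ge3n$, there is $Q\in\mathbb R^{d\times n}$ with $Q^TQ=I$, $W_{j+1}Q=0$ and $Q^T\bar V_j=0$. For every such $Q$, the matrix $\bar V_j+\varsigma_jQ$ is admissible.*

*(b) If $d\ge25n$ and $\Xi$ is a fresh standard Gaussian matrix, then $\bar V_j+\delta\sqrt{8\lambda\rho/d}\,H_j^{-1/2}\Xi$ is admissible with probability at least $1-2e^{-d/32}$.*

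**Algorithm 1 (ADMM with growing penalties).** Given $\mathcal W^0$, compute $V_1^0,\dots,V_{N-1}^0$ by a forward pass. Set $V_N^0=Y$, $\Lambda_i=0$ and $\beta_i=\beta_i^0$. For $k=1,\dots,K$:

1. *Backward pass.* For $i=N,\dots,1$, set $W_i\leftarrow\bar W_i$.
2. *Forward pass.* Set $V_1\leftarrow\bar V_1$. For $j=2,\dots,N-1$, replace $V_j$ by an admissible matrix. Set $V_N\leftarrow\bar V_N$.
3. *Multipliers and penalties.* For all $i$, set
$$\Lambda_i\leftarrow\Lambda_i+\eta\beta_iR_i,\qquad\text{then}\qquad\beta_i\leftarrow(1+\eta)\beta_i.\tag{7}$$

### 3.3 Saturation-avoidance of ADMM

The parameters depend on three numbers read off the initial forward pass:

$$
\gamma=\min_{2\le i<N}\ \min_{a,b}\,[\sigma'(W_i^0V_{i-1}^0)]_{ab},\qquad
s=\min\{1,s_n(V_1^0)\},\qquad
r=\max\{1,\|\Phi(\mathcal W^0)-Y\|\}.
$$

Our only assumption on the initial weights is $s>0$. In particular, $W_2^0,\dots,W_N^0$ may all be zero, in which case $\gamma=1/4$.

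Put $\eta=\delta^2\gamma^2/320$. Let $\omega=36/\eta^2$ in the plain mode and $\omega=1$ in the proximal mode, and set

$$\rho=\max\big\{256\,\omega r^2/\gamma^2,\ s^{-2/(N-3)}\big\}.\tag{8}$$

Choose any $M\ge1$ such that

$$
M^2\ge\max\big\{4\|\mathcal W^0\|^2,\ 2^{16}\gamma^{-2}\rho nNL\big\},\qquad L:=2N\log(4M)+\log(1/\lambda).\tag{9}
$$

One can take $M^2=\tilde O(\|\mathcal W^0\|^2+\gamma^{-2}\rho nN^2)$. Finally, set

$$
b=64\,\omega\lambda M^2/\gamma^2,\qquad\beta_i^0=b\rho^{N-1-i}\ \ (2\le i\le N),\qquad\beta_1^0=M^4\beta_2^0.\tag{10}
$$

In the proximal mode, take $\alpha_1=b/s^2$ and $\alpha_i=b$ for $2\le i<N$.

**Theorem 4.** *For any data, any initial weights with $s>0$, either mode, and any admissible choices in the forward pass, Algorithm 1 satisfies*

$$F(\mathcal W^K)\le3\lambda M^2\qquad\text{for}\qquad K=\Big\lceil\frac{2L}\eta\Big\rceil=O\Big(\frac{N\log M+\log(1/\lambda)}{\delta^2\gamma^2}\Big).$$

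*With the choice in Lemma 3(a), this holds deterministically. With the choice in Lemma 3(b), it holds with probability at least $1-2NKe^{-d/32}$.*

The bound concerns the original objective (1), evaluated by a true forward pass. Combining it with Theorem 2 gives a separation on arbitrary distinct inputs, including one-dimensional ones.

**Corollary 5.** *There are absolute constants $c_1,c_2$ with the following property. Let $\Delta,\varepsilon,\xi\in(0,\frac12]$. Let the inputs be $(\tilde x_j,1)$, where the points $\tilde x_j$ lie in the unit ball and are $\Delta$-separated. Let $Y\mathbf 1=0$, $\|Y\|=1$ and $d\ge3n$. Put*

$$m=\frac{n\,d\,d_0N}{\Delta\varepsilon\xi},\qquad\lambda=m^{-c_1},$$

*and assume $N\ge c_2n^2\log m$. Draw $W_1^0$ with independent $\mathcal N(0,1/d_0)$ entries, draw $W_2^0,\dots,W_{N-1}^0$ as independent Haar orthogonal matrices, and set $W_N^0=0$. With probability at least $1-\xi$, both of the following hold.*

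*(a) Plain Algorithm 1, with $\delta=1$, a suitable $M$ and the choice in Lemma 3(a), reaches $F\le\varepsilon$ in $N\exp(O(\sqrt{\log m}))$ iterations.*

*(b) Gradient descent with step sizes at most $1/(\lambda+nd)$ has $\ell\ge\frac12-\varepsilon$ at every iteration.*

**Remark 1: Depth helps.** The conditioning of the data enters only through $s^{-2/(N-3)}$. It has no effect on the bounds, beyond constants, once $N\ge3+\log(1/s)$.

**Remark 2: Size of the perturbations.** In the proximal mode, $M$ does not depend on $\delta$. The perturbations can be made arbitrarily small without enlarging the final weights or the final objective. Only the running time changes. Hence the algorithm does not succeed merely by regressing the labels on the perturbations, which would require weights of order $1/\delta$.

### 3.4 Local solvers and recurrent nets

The perturbations serve only to leave saddle points of $\Psi$, as the next theorem shows.

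**Theorem 6.** *Let $d\ge n+1$, and use the initialization and parameters of the proximal mode. Repeat the following two steps $\lceil L/\log2\rceil$ times.*

1. *Without increasing $\Psi$, move the primal variables to any point where $\Psi$ has zero gradient and positive semidefinite Hessian.*
2. *For all $i$, set $\Lambda_i\leftarrow\Lambda_i+\beta_iR_i$ and then $\beta_i\leftarrow2\beta_i$.*

*The final weights satisfy $F\le3\lambda M^2$.*

Thus every such sequence of local minimizers of the lifted problem ends near the global minimum of $F$, although $F$ itself has the trap of Theorem 2.

Now consider a recurrent net on sequences $X_1,\dots,X_{N-1}$:

$$
V_1=\sigma(BX_1),\qquad V_i=\sigma(WV_{i-1}+BX_i)\ \ (2\le i<N),\qquad\Phi=W_NV_{N-1}.\tag{11}
$$

Here $\mathcal W=(B,W,W_N)$, and $Z_i$ denotes the pre-activation in (11). The quantities $\gamma,s,r$ are read off the forward pass as before. The backward pass minimizes the sub-problems of $W_N$, $W$ and $B$, in this order.

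The forward pass uses the perturbations $\varsigma_jQ_j$ of Lemma 3(a). We require in addition that the columns of $Q_2,\dots,Q_{N-2}$ be jointly orthonormal and orthogonal to the columns of $\bar V_1,\dots,\bar V_{N-2}$. Since $WQ_j=0$, these perturbations do not affect the later $\bar V_l$ of the same pass, so they can be chosen after the pass.

**Theorem 7.** *Let $d\ge3nN$ and $s>0$, and replace $s^{-2/(N-3)}$ in (8) by $64nd/s^2$. Then these perturbations exist, and the conclusion of Theorem 4 holds for the recurrent net (11).*

If $X_2=\dots=X_{N-1}=0$, the net must remember its first input through a long delay. Theorem 2(b) shows that backpropagation through time is then trapped.

## 4. Related Work and Discussions

### 4.1 Gradient descent for deep nets

Gradient descent reaches zero loss in time polynomial in the depth for wide ReLU nets, feedforward or recurrent, when the initial variance preserves the signal (Allen-Zhu et al., 2019a,b). For smooth activations without skip connections, Du et al. (2019) require a width exponential in the depth. These analyses stay close to a well-conditioned initial net. In Corollary 5 the initial net attenuates the signal by a factor exponential in $N$, and the weights must move far enough to undo this.

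Shamir (2019) proved exponential running times for deep linear nets, and Ziyin et al. (2022) showed that weight decay creates a bad minimum at the origin. Theorem 2 is an elementary version of these phenomena for sigmoid nets.

### 4.2 Lifted methods

Most guarantees for lifted methods concern stationary points. This includes block coordinate descent (Zeng et al., 2019), ADMM (Wang et al., 2019; Zeng et al., 2021), and augmented Lagrangian methods for feedforward and recurrent nets (Evens et al., 2021; Wang et al., 2024). Such results cannot distinguish a trained net from a constant one. Seely and Gould (2026) use multipliers to recover backpropagation gradients by local updates.

The closest earlier result is due to Akiyama (2025), who proves that block coordinate descent drives a penalized objective to zero. His theorem assumes linearly independent inputs and an activation whose slope is bounded below, which excludes the sigmoid. It also clips the initial singular values to $[3/4,5/4]$. A variant treats ReLU nets with skip connections. Theorem 4 allows the sigmoid, weight decay and degenerate initial layers, and it bounds the objective of the actual net.

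Several ingredients come from elsewhere. Innocenti et al. (2024) showed that lifting turns the origin of a deep linear net into a strict saddle. The use of rank deficiency to produce negative curvature goes back to low-rank factorization (Burer and Monteiro, 2005; see also Haeffele and Vidal, 2017). Increasing penalties are classical and were used for deep nets by Carreira-Perpiñán and Wang (2014). Short dual steps appear in Hong and Luo (2017), proximal terms in Rockafellar (1976), and saddle-escaping perturbations in Jin et al. (2017).

### 4.3 Main idea of proof

If $d>n$, every hidden layer has a direction that its activations do not use. A large residual at layer $i$ can be moved to layer $i-1$ through this direction. Consequently, second-order stationary points of $\Psi$ satisfy

$$\beta_i^2\|G_i\|_2^2\le\lambda(\alpha_{i-1}+\beta_{i-1}).\tag{12}$$

The new step is to use (12) along a whole continuation path. When consecutive penalties have a fixed ratio, it bounds each penalty term by $O(\lambda\rho n/\gamma^2)$, *however large the penalties are*. Doubling all penalties then raises $\Psi$ only by an additive amount proportional to $\lambda$. After $\tilde O(N)$ doublings, the constraints hold accurately enough to survive any amplification through the layers, while $\Psi$ is still $\lambda$ times a polynomial. Algorithm 1 realizes this balance one sweep at a time.

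### 4.4 What is not proved

We prove nothing about fixed penalties, so the algorithm of Zeng et al. (2021) is not covered as stated. The multipliers are not the source of the escape, since the proofs also work if they are held at zero.

The width is at least $n$, and the results concern training rather than generalization. At such widths an interpolant can be constructed by direct linear algebra. Our point is that a layer-local iteration finds a small-norm fit from inside the trap.

We count iterations in exact arithmetic. The penalties reach size $\exp(\tilde O(N))$, and we give no rounding analysis or experiments.

## Appendix A. Proofs of Lemma 1, Theorem 2 and Lemma 3

**Proof of Lemma 1.** If $V$ has columns $v_j$, then $\|VJ\|^2=\frac1{2n}\sum_{j,l}\|v_j-v_l\|^2$. The first claim follows because $\sigma$ is $\frac14$-Lipschitz. If $Y\mathbf 1=0$, then $YJ=Y$ and $\|\Phi-Y\|\ge\|\Phi J-Y\|$. Expanding the square gives the second claim. ∎

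**Proof of Theorem 2.** (a) If $\|\mathcal W\|\le3\sqrt N$, the AM–GM inequality gives $\prod_i\|W_i\|_2\le3^N$. Lemma 1 then gives $\ell\ge\frac12\|Y\|^2-\theta$. On the shell $2\sqrt N\le\|\mathcal W\|\le3\sqrt N$ we therefore have

$$F\ge\tfrac12\|Y\|^2+\lambda N>F(\mathcal W^0).$$

The sequence can neither enter this shell nor jump over it.

(b) Put $\kappa=A^3(3/4)^N/\lambda$, so that $\kappa\le\lambda/(2A^2)\le1$. We show that a step of size $h$ preserves the bounds

$$\|W_1\|_2\le A,\qquad\|W_i\|_2\le3\ \ (2\le i<N),\qquad\|W_N\|\le\kappa.$$

Let $V$ be the output of the last hidden layer. Lemma 1 gives $\|VJ\|\le A^2(3/4)^N$, and so $\|YV^T\|=\|Y(VJ)^T\|\le\lambda\kappa$. The new output matrix is

$$W_N\big((1-h\lambda)I-hVV^T\big)+hYV^T.$$

Since $\|V\|_2^2\le nd$, its norm is at most $(1-h\lambda)\kappa+h\lambda\kappa=\kappa$.

Next, $\|\Phi-Y\|\le2A$, so for $i<N$ the chain rule gives

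$$\|\nabla_{W_i}\ell\|\le\tfrac14(3/4)^{N-1-i}\cdot2A^2\kappa.$$

These bounds sum to at most $\lambda$. Hence each remaining matrix, shared or not, has new operator norm at most $(1-h\lambda)\|W_i\|_2+h\lambda$. The bounds persist, and Lemma 1 gives the claim. ∎

**Proof of Lemma 3.** The subspace $T=\ker W_{j+1}\cap\ker\bar V_j^T$ has dimension at least $d-2n$. On $T$, the matrix $H_j$ acts as the scalar $\alpha_j+\beta_j\le2\rho\beta_{j+1}$. If $Q$ has orthonormal columns in $T$, then $s_n(\Pi_jV_j)\ge s_n(Q^TV_j)$.

In (a), $Q^TV_j=\varsigma_jI$, and the first expression in (6) is at most $\delta^2\lambda\rho n$.

In (b), let $Q$ be an orthonormal basis of $T$. The singular values of a standard Gaussian $q\times n$ matrix with $q\ge n$ are at least $\sqrt q-\sqrt n-t$ and at most $\sqrt q+\sqrt n+t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=\sqrt d/4$ gives $\|\Xi\|^2\le4dn$ and $s_n(Q^T\Xi)\ge\sqrt d/2$. These imply the two conditions in (6). ∎

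## Appendix B. Preliminaries

Put

$$E=\lambda M^2,\qquad p_i=\beta_i\|P_i\|^2,\qquad u_i=\beta_i\|U_i\|^2,\qquad\mathcal E=\Psi+2\sum_iu_i.$$

By (8)–(10), at all times

$$\beta_i\ge b\ge1024\lambda\ \ (i<N),\qquad\beta_1\ge\beta_2\ge b/s^2\ge\alpha_1,\qquad2\omega E/b=\gamma^2/32.\tag{13}$$

Also $\beta_N^0\le E/(4r^2)$. Hence initially

$$\mathcal E\le\tfrac\lambda2\|\mathcal W^0\|^2+\tfrac12\beta_N^0r^2\le E/4.$$

We call a state *controlled* if

$$
\mathcal E\le E,\qquad\|V_1-V_1^0\|^2\le s^2\gamma^2/32,\qquad\|V_j-V_j^0\|^2\le\gamma^2/32\ \ (2\le j<N).\tag{14}
$$

In the proximal mode, the first inequality implies the others.

**Lemma 8 (Controlled states).** *At a controlled state, $\|W_i\|\le\sqrt2M$ and $s_n(V_1)\ge s/2$. Moreover, $\|G_i\|\ge\frac\gamma2\|P_i\|$ for $i\ge2$, and every sub-problem majorizes $\Psi$ as a function of its block.*

*Proof.* The first two claims follow directly from (14). For $i<N$, (13) gives $\|P_i\|^2\le\gamma^2/32$ and $\|U_i\|^2\le\gamma^2/128$. So $\sigma(Z_i)=V_i+P_i-U_i$ is entrywise within $\gamma/2$ of $V_i^0$. Since $\sigma'=\sigma(1-\sigma)$ and $v(1-v)$ is 1-Lipschitz on $[0,1]$, we get $\sigma'(Z_i)\ge\gamma/2$ for $2\le i<N$. For $i=N$ we have $G_N=P_N$.

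Let $c$ be an entry of $V_i-U_i=\sigma(Z_i)-P_i$, with $i<N$. Then $|\sigma(z)-c|\le2$ for all real $z$. The second derivative of $\frac12(\sigma(z)-c)^2$ is therefore at most $\frac1{16}+\frac12<1$, so (3) is an upper bound. For $i=N$ it is exact. ∎

**Lemma 9 (Dual ascent).** *Mark values after the update (7) by $+$. Then*

$$\mathcal E^+\le(1+10\eta)\mathcal E\qquad\text{and}\qquad\mathcal E^+\le\mathcal E+5\eta p_1+10\eta\sum_{i\ge2}p_i^+.$$

*Proof.* Drop the layer index. The update gives

$$U^+=\frac{(1-\eta)U+\eta P}{1+\eta},\qquad P^+=\frac{(1+2\eta)P-2\eta U}{1+\eta}.$$

By Cauchy–Schwarz and $\eta\le1/20$,

$$u^+\le(1-\eta)u+\eta p,\qquad p^+\le\frac{1+4\eta}{1+\eta}\big((1+2\eta)p+2\eta u\big)\le(1+6\eta)p+3\eta u.$$

Thus $\frac12p+2u$ increases by at most $5\eta p-\frac\eta2u$. Since $\sum_ip_i\le2\mathcal E$, the first claim follows.

Also $\|P\|\le\|P^+\|+2\eta\|U\|$, so $p\le2p^++8\eta^2u$. This gives $5\eta p-\frac\eta2u\le10\eta p^+$, which we use for $i\ge2$. ∎

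The next lemma is the algorithmic form of (12). It shows that the following backward pass repays the dual ascent.

**Lemma 10 (Primal descent).** *In any iteration after the first, updating $W_i$ from a controlled state lowers $\Psi$ by at least $10\eta p_i$ if $i\ge3$. For $i=2$, the decrease is at least $10\eta p_2-\delta^2\lambda$.*

*Proof.* Replacing $W_i$ by $W_i+D$ changes its sub-problem by

$$\lambda\langle W_i,D\rangle+\tfrac\lambda2\|D\|^2+\beta_i\langle G_i,DV_{i-1}\rangle+\tfrac{\beta_i}2\|DV_{i-1}\|^2.\tag{15}$$

By Lemma 8, it suffices to exhibit one suitable $D$. Put $t=\delta^2/4$ and $g_i=\beta_i\|G_i\|^2$. Lemma 8 also gives $\frac t2g_i\ge10\eta p_i$.

For $i\ge3$, put $A=\Pi_{i-1}V_{i-1}$ and $D=-tG_iA^\dagger$. Neither $W_i$ nor $V_{i-1}$ has changed since (6) was imposed, and $\beta_i$ has only grown. Hence $\lambda\|A^\dagger\|_2^2\le\beta_i/\delta^2$. Moreover, $A^\dagger V_{i-1}=I$, and $\langle W_i,D\rangle=0$ because $W_iA=0$. So (15) is at most

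$$\Big(-t+\frac{t^2}2+\frac{t^2}{2\delta^2}\Big)g_i\le-\frac t2g_i.$$

For $i=2$, take $D=-tG_2V_1^\dagger$, so that $\|D\|\le2t\|G_2\|/s$. By (13) and the inequality $xy\le x^2/8+2y^2$,

$$\frac\lambda2\|D\|^2\le\frac{t^2}{512}g_2,\qquad
\lambda\langle W_2,D\rangle\le\frac t8g_2+\frac{16t\lambda^2M^2}{\beta_2s^2}\le\frac t8g_2+\delta^2\lambda.$$

Since $t\le1/4$, expression (15) is at most

$$-\tfrac58tg_2+\delta^2\lambda.\tag{16}$$

This proves the lemma. ∎

**Lemma 11 (First layer).** *After $V_1$ is updated from a controlled state, $p_1\le12\lambda$.*

*Proof.* The optimality condition is

$$\beta_1P_1=\alpha_1(V_1-V_1^0)+\beta_2W_2^T\tilde G,\tag{17}$$

where $\tilde G=Z'-Z_2+G_2$ is the last matrix in (3). The minimum of the sub-problem is at most $E$, and its terms are nonnegative. Hence $\alpha_1\|V_1-V_1^0\|^2\le2E$ and $\beta_2\|\tilde G\|^2\le2E$. As $\alpha_1\le\beta_2$, we get

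$$\beta_1\|P_1\|\le(1+\sqrt2M)\sqrt{2E\beta_2}.$$

Therefore $p_1\le12M^2E\beta_2/\beta_1=12\lambda$. ∎

**Lemma 12 (Return to the net).** *If $\mathcal E\le E$ and $\beta_i\ge e^L\beta_N^0$ for all $i$, then $F(\mathcal W)\le3E$.*

*Proof.* We have $E/\beta_N^0\le\rho\le M^2$, so

$$\|R_i\|\le\|P_i\|+\|U_i\|\le3\sqrt{E/\beta_i}\le3M\sqrt\lambda\,(4M)^{-N}.$$

Each layer is $\sqrt2M$-Lipschitz. Comparing the $V_i$ with the true forward pass gives

$$\|\Phi-V_N\|\le N(\sqrt2M)^{N-1}\max_i\|R_i\|\le\sqrt\lambda.$$

Therefore $F\le\|\Phi-V_N\|^2+\|V_N-Y\|^2+\frac\lambda2\|\mathcal W\|^2\le\lambda+2\Psi\le3E$. ∎

## Appendix C. Proof of Theorem 4

Put $\chi=16\delta^2\lambda\rho nN$. Since $\delta^2K\le641L/\gamma^2$, condition (9) gives $K\chi\le E/4$. Let $\mathcal E_k$ be the value of $\mathcal E$ after the forward pass of iteration $k$. We prove by induction on $k\le K$ that all states up to that moment are controlled and that

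$$\mathcal E_k\le E/4+k\chi.\tag{18}$$

*Step 1: the iteration stays controlled.* The first iteration starts with $\mathcal E\le E/4$. By (18) and Lemma 9, each later one starts with $\mathcal E\le(1+10\eta)E/2\le3E/4$.

By Lemma 8, an exact block update from a controlled state does not increase $\mathcal E$. An admissible update increases it by at most $16\delta^2\lambda\rho n$. Proceeding block by block, $\mathcal E$ stays at most $E$, and so do the sub-problem values at the old and new points. In the proximal mode, this proves (14).

In the plain mode we must also bound the displacements. The sub-problem for $V_j$ is nonnegative and $\beta_j$-strongly convex. So the old and new values of $V_j$ both lie within $\sqrt{2E/\beta_j}$ of $\bar V_j$. Summing over all updates made so far gives

$$\|V_j-V_j^0\|\le2\sqrt{2E/\beta_j^0}\,\sum_{l\ge0}(1+\eta)^{-l/2}\le\frac6\eta\sqrt{2E/\beta_j^0}=\sqrt{2\omega E/\beta_j^0}.$$

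Together with (13), this proves (14) after each block update.

*Step 2: the energy grows additively.* For $k=1$, (18) follows from Step 1. For the passage from $\mathcal E_k$ to $\mathcal E_{k+1}$, there are three contributions.

- The matrix $P_1$ does not change between the update of $V_1$ and (7). By Lemmas 9 and 11, the update (7) adds at most $\delta^2\lambda+10\eta\sum_{i\ge2}p_i^+$.
- The weight updates of different layers do not interact, so $W_i$ is updated while $p_i=p_i^+$. By Lemma 10, the backward pass removes at least $10\eta\sum_{i\ge2}p_i^+-\delta^2\lambda$.
- The forward pass adds at most $16\delta^2\lambda\rho n(N-2)$.

Hence

$$\mathcal E_{k+1}\le\mathcal E_k+2\delta^2\lambda+16\delta^2\lambda\rho n(N-2)\le\mathcal E_k+\chi,$$

which completes the induction.

After the last update (7), we have $\mathcal E\le E$ and $(1+\eta)^K\ge e^{\eta K/2}\ge e^L$. Lemma 12 gives the bound on $F$. The probability statement follows from Lemma 3(b), applied conditionally at each update, and a union bound. ∎

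## Appendix D. Proofs of Theorems 6 and 7 and Corollary 5

### D.1 Proof of Theorem 6

Put $\bar p=8\lambda\rho n/\gamma^2$. We first show that $p_i\le\bar p$ for all $i$ at every controlled second-order stationary point. Stationarity in $W_i$ gives

$$\lambda W_i=-\beta_iG_iV_{i-1}^T.\tag{19}$$

Let $i\ge3$. Since $d>n$, there is a unit vector $z$ with $V_{i-1}^Tz=0$, and (19) gives $W_iz=0$. For arbitrary vectors $a,c$, replace $W_i$ by $W_i+t\,az^T$ and $V_{i-1}$ by $V_{i-1}+t\,zc^T$. This changes $Z_i$ by exactly $t^2ac^T$. The coefficient of $t^2$ in $\Psi$ is

$$\frac\lambda2\|a\|^2+\frac{\alpha_{i-1}+\beta_{i-1}}2\|c\|^2+\beta_i\,a^TG_ic.$$

It is nonnegative for all $a,c$, which proves (12). Thus $\beta_i\|G_i\|^2\le2\lambda\rho n$, and Lemma 8 gives $p_i\le\bar p$.

For $i=2$, (19) and Lemma 8 give $\beta_2\|G_2\|\le2\sqrt2\lambda M/s$. By (13) and Lemma 8, $p_2\le\lambda/2$. For $i=1$, (17) holds with $\tilde G=G_2$, so the proof of Lemma 11 gives $p_1\le12\lambda$.

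The full dual step, followed by doubling, gives $U_i^+=P_i/2$ and $P_i^+=\frac32P_i-U_i$. Hence $u_i^+=p_i/2$ and $p_i^+\le9p_i+4u_i$. By induction, after $k$ rounds,

$$u_i\le\bar p/2\qquad\text{and}\qquad\Psi\le E/4+5kN\bar p.$$

Indeed, for $k\le2L$ these bounds and (9) imply $\mathcal E\le E$, so the next stationary point is controlled. Since $\lceil L/\log2\rceil\le2L$, Lemma 12 finishes the proof. ∎

### D.2 Proof of Theorem 7

After its update, the rows of $W$ lie in the span of the columns of $V_1,\dots,V_{N-2}$. So $W$ has rank at most $n(N-2)$, and $d\ge3nN$ leaves room for the matrices $Q_j$. These perturbations are admissible and satisfy

$$WQ_j=0,\qquad Q_j^TV_j=\varsigma_jI,\qquad Q_j^TV_l=0\quad(2\le j\le N-2,\ 1\le l\le N-2,\ l\ne j).$$

The update of $B$ comes after that of $W$ and does not increase $\Psi$. All of Appendices B and C therefore applies unchanged, except for Lemma 10 at the shared matrix. We must show that updating $W$ lowers $\Psi$ by at least $\frac t2\sum_{i=2}^{N-1}g_i-\delta^2\lambda$, in the notation of that proof.

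Put $D_0=-tG_2V_1^\dagger$ and

$$D=D_0-\sum_{j=2}^{N-2}\varsigma_j^{-1}(tG_{j+1}+D_0V_j)Q_j^T.$$

Then $DV_{i-1}=-tG_i$ for $2\le i<N$, and $\langle W,D\rangle=\langle W,D_0\rangle$. The summands of $D$ are mutually orthogonal, so

$$\frac\lambda2\|D\|^2\le\frac\lambda2\|D_0\|^2+\sum_{j=2}^{N-2}\frac{\beta_{j+1}}{\delta^2}\big(t^2\|G_{j+1}\|^2+\|D_0V_j\|^2\big).$$

At a controlled state, $\|V_j\|_2\le2\sqrt{nd}$. Also $\sum_{j\ge2}\beta_{j+1}\le2\beta_2/\rho$. Hence the terms containing $D_0V_j$ sum to at most

$$\frac{8nd}{\rho s^2}\,tg_2\le\frac t8g_2.$$

By (16), layer 2 contributes at most $-\frac t2g_2+\delta^2\lambda$ to the change in the sub-problem, including these terms. Each layer $i\ge3$ contributes at most $(-t+t^2/2+t^2/\delta^2)g_i\le-\frac t2g_i$. ∎

### D.3 Proof of Corollary 5

Below, $C$ denotes absolute constants that may change from line to line.

*First layer.* We show that $s\ge m^{-Cn^2}$ with probability at least $1-\xi/3$. Consider one of the first $n$ rows $v$ of $V_1^0$, with weights $(w,w_0)$. Condition on the preceding rows, and let $c$ be a unit vector orthogonal to them. With $a_j=e^{w\cdot\tilde x_j}$ and $z=e^{w_0}$,

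$$\langle c,v\rangle=\frac{z\,q(z)}{\prod_j(1+a_jz)},\qquad q(z)=\sum_jc_ja_j\prod_{l\ne j}(1+a_lz).$$

Gaussian tail and density bounds show that, outside an event of probability $\xi/(6n)$, the numbers $a_j$ and $z$ lie in $[m^{-C},m^C]$ and $|1-a_l/a_j|\ge m^{-C}$ for all $l\ne j$. Choose $j$ with $|c_j|\ge n^{-1/2}$, and put $z_0=-1/a_j$. Then

$$|q(z_0)|=|c_j|\,a_j\prod_{l\ne j}|1-a_l/a_j|\ge m^{-Cn}.$$

The polynomial $q$ is independent of $z$ and has fewer than $n$ roots. On the above interval, the density of $z$ is at most $m^C$. So, outside a further event of probability $\xi/(6n)$, every complex root $\zeta$ satisfies $|z-\zeta|\ge m^{-C}$. The triangle inequality then gives $|z-\zeta|\ge m^{-C}|z_0-\zeta|$. Multiplying over the roots yields $|\langle c,v\rangle|\ge m^{-Cn}$.

Thus each of the first $n$ rows is at distance at least $m^{-Cn}$ from the span of its predecessors. Their determinant is at least $m^{-Cn^2}$ in absolute value, and their largest singular value is at most $n$. This proves the bound on $s$.

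*Other layers.* Conditionally on the earlier layers, each pre-activation is the inner product of a uniform unit vector with a fixed vector of norm at most $\sqrt d$. Its absolute value exceeds $t$ with probability at most $2e^{-t^2/2}$. Since $\sigma'(z)\ge e^{-|z|}/4$, a union bound gives $\gamma^{-1}\le\exp(C\sqrt{\log m})$ with probability at least $1-\xi/3$. By Markov's inequality, $\|W_1^0\|^2\le3d/\xi$ with probability at least $1-\xi/3$.

*Conclusion.* Assume these three events. We have $r=1$, and for large $c_2$ also $s^{-2/(N-3)}\le e$. Hence (9) holds with $M=m^C\sqrt{1+c_1}$. Fix $c_1$ so large that $3\lambda M^2\le\varepsilon$. Theorem 4 gives (a), with $K=O(\gamma^{-2}N\log m)$.

In Theorem 2(b) we have $A\le m^C$. After enlarging $c_2$, both $2A^5(3/4)^N\le\lambda^2$ and $A^3(3/4)^N\le\varepsilon$ hold. This gives (b). ∎
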